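\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\epsilon}
\newcommand{\dn}{\downarrow}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\core}{\mathrm{core}}

\title{Factor Three for Every Symmetric Norm:\\
Polynomial-Time Clustering with $(1+\epsilon)k$ Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In minimum-norm $k$-clustering, one opens $k$ centers in a metric space so as to minimize a
monotone symmetric norm of the vector of assignment costs. Ordered $k$-median is a special
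case. For every fixed $\e>0$, we give a randomized polynomial-time algorithm whose cost is
within a factor $3+\e$ of the best solution with $k$ centers, and which opens at most
$k+\min\{\e k,O_\e(\log n)\}$ centers. When the candidate centers are specified in the
input, the factor $3$ is optimal even with this many centers, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantee does not rely on convexity: we match all
order statistics of the assignment costs at once, within a factor $3$ in value and $1+\e$ in
rank. With no extra centers, we obtain the same guarantees in quasi-polynomial time, and a
polynomial-time $(3+\e)$-approximation for any fixed number of budgeted ordered-median
objectives with non-increasing weights. The main tool is a deterministic LP-rounding
algorithm that preserves $D$ separable cost constraints up to a factor $1+\e$, stretches
distances by $3$, and opens $O_\e(D)$ extra centers.
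\end{abstract}

\section{Introduction}
An instance consists of a set $\D$ of $n$ clients, a set $\F$ of facilities, a metric $c$ on
$\D\cup\F$, and an integer $k\ge1$. The case $\F=\D$ is allowed. A set $S\subseteq\F$ of
centers has the assignment-cost vector $\vec c(S)=(c(j,S))_{j\in\D}$. We write $v^\dn$ for
the non-increasing rearrangement of a vector $v$, and put $v^\dn_i=0$ for $i>n$. Given
weights $w\ge0$, the \emph{ordered $k$-median} problem asks for $k$ centers minimizing
\[
\cost(w;\vec c(S))=\sum_{i=1}^n w_i\,\vec c(S)^\dn_i .
\]
If $w$ consists of $\ell$ ones followed by zeros, we denote the objective by $\Top_\ell$.
The cases $\ell=1$ and $\ell=n$ are $k$-center and $k$-median.

Chakrabarty and Swamy~\cite{CS18} and Byrka, Sornat and Spoerhase~\cite{BSS} found the first
constant-factor algorithms for non-increasing $w$. Chakrabarty and Swamy~\cite{CS19} later
reached $5+\e$. They also introduced \emph{minimum-norm $k$-clustering}, where the objective
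is any monotone symmetric norm, and gave a $(408+\e)$-approximation for it. A factor of
$3+\e$ is known for this problem in time that is fixed-parameter tractable in
$k$~\cite{DLP}, and adaptive sampling gives a constant-factor bicriteria
approximation~\cite{PS}.

The natural target is $3$. In the usual reduction from set cover, clients are elements,
facilities are sets, and client--facility distances are $1$ or $3$. Set cover is NP-hard to
approximate within any constant~\cite{LY}. Hence, for general $\F$, it is NP-hard to beat
$3$ for $\Top_1$, even with any constant multiple of $k$ centers.

We show that $(1+\e)k$ centers suffice to approach this bound in polynomial time for every
norm, and also for many non-convex objectives. For $p\ge1$, call a weight vector $w\ge0$
\emph{$p$-regular} if $w_{i+1}\le\frac pi(w_1+\dots+w_i)$ for all $i$. Non-increasing weights
are $1$-regular, and the increasing weights $w_i=i$ are $2$-regular. All randomized
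algorithms below succeed with probability at least $1/2$.

\begin{theorem}\label{main}
Fix $\e>0$ and $p\ge1$. Let $f$ be a monotone symmetric norm given by a value oracle, or let
$f=\cost(w;\cdot)$ with $p$-regular $w$. Let $\opt$ be the optimum with $k$ centers. In
randomized polynomial time we can find $S$ with
\[
f(\vec c(S))\le(3+\e)\,\opt\qquad\text{and}\qquad |S|\le k+\min\{\e k,\ O_\e(\log n)\}.
\]
The same cost can be achieved with $|S|\le k$ in randomized quasi-polynomial time.
\end{theorem}

Behind this is a guarantee for each rank separately.

\begin{theorem}\label{ranks}
Fix $\e>0$. Suppose we are given a non-increasing vector $v$ such that $\vec c(O)^\dn\le v$
for some unknown set $O$ of at most $k$ centers. Then we can find $S$ with
\[
\vec c(S)^\dn_{\lfloor(1+\e)i\rfloor}\le 3v_i\qquad\text{for all }i\in[n].
\]
This takes randomized polynomial time with $|S|\le k+\min\{\e k,O_\e(\log n)\}$, and
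randomized quasi-polynomial time with $|S|\le k$.
\end{theorem}

For a fixed number of ordered objectives, neither extra centers nor extra time is needed.

\begin{theorem}\label{budget}
Fix $\e>0$ and an integer $D$. For each $h\in[D]$, we are given a set $\D_h\subseteq\D$,
non-increasing weights $w^h\ge0$, and a budget $B_h$. Suppose that some set of at most $k$
centers has $w^h$-ordered cost at most $B_h$ on $\D_h$, for every $h$. In randomized
polynomial time we can find at most $k$ centers that meet all the budgets within a factor
$3+\e$.
\end{theorem}

We do not obtain a polynomial-time $(3+\e)$-approximation for \emph{every} norm with at most
$k$ centers. We leave that question open.

A sorted cost vector is determined, up to the error allowed in Theorem~\ref{ranks}, by
$O_\e(\log n)$ counting constraints. In Section~\ref{few} we show how to round an LP with $D$
constraints at a price of $O_\e(D)$ extra centers. In Section~\ref{gen} we deduce the three
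theorems. The linear dependence on $D$ is what makes the running time polynomial: either
$O_\e(\log n)$ extra centers are at most $\e k$, or $k=O_\e(\log n)$ and a single-exponential
search is affordable.

\subsection{Relationship with the work of Byrka et al.~\cite{IRR} and others}
Our rounding starts from the rule of Byrka, Guo, Hu, Li, Wan and Wang~\cite{IRR}: a facility
is closed when something in its nearest unit of fractional mass is opened. They use this rule
for a single objective, the sum of the $p$-th powers of the distances. We need to control many
objectives that may be arbitrarily steep. The difficulty comes from a client that is covered
to an extent $1-u$ with $u$ tiny, since its deficit can fluctuate through many rounds before
its fate is decided. We modify the rule and give a potential for each client whose average
gain exceeds its average loss by a fixed factor, however small $u$ is (Lemma~\ref{drift}). A
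logarithmic barrier then controls all constraints at once.

The covering problem in Section~\ref{few} is a weighted form of colorful priority
$k$-supplier. Bajpai et al.~\cite{BCCN} give a factor $9$ for one color, and Chekuri and
Song~\cite{ChS} give a larger constant for $D$ colors with $O(D)$ extra centers. Those results
meet the outlier bounds exactly, whereas we relax them by $1+\e$. Handling clients in order of
radius goes back to Plesn\'ik~\cite{Ple}. Our removal of the extra centers follows the outline
of~\cite{CGLSS}: either the optimum can spare some centers, or it is rigid enough to be
recovered directly. The sampling used for small $k$ is that of Ding, Yu and Wang~\cite{DYW},
applied to several radii. The enumeration of cost profiles follows~\cite{AS,CS18,CS19}.

\section{The setting with few proxy-cost constraints}\label{few}
For $h\in[D]$ and $j\in\D$, let $g_{h,j}$ be a nonnegative non-decreasing function, which we
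call a \emph{proxy cost}. Let $0<\e<1$. Assume that some nonempty $O\subseteq\F$ with
$|O|\le k$ satisfies
\begin{equation}\label{given}
\sum_j g_{h,j}\bigl(c(j,O)\bigr)\le B_h\qquad\forall h\in[D].
\end{equation}
We seek a set $S$ satisfying
\begin{equation}\label{wanted}
\sum_j g_{h,j}\bigl(c(j,S)/3\bigr)\le(1+\e)B_h\qquad\forall h\in[D].
\end{equation}

\begin{theorem}\label{extra}
In deterministic polynomial time we can find $S$ satisfying \eqref{wanted} with
$|S|\le k+O\bigl(D\e^{-2}\log(2/\e)\bigr)$.
\end{theorem}

\begin{theorem}\label{exact}
In randomized time $N^{O_\e(D^2)}$, where $N$ is the input size, we can find $S$ satisfying
\eqref{wanted} with $|S|\le k$.
\end{theorem}

We prove Theorem~\ref{extra} here, and Theorem~\ref{exact} in Appendix~\ref{app}. Both proofs
use the following reformulation.

A \emph{request} $b$ has a client $j_b$, a radius $r_b$, a color $h(b)\in[D]$ and a weight
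$a_b\ge0$. Its \emph{ball} is $\F_b=\{i\in\F:c(j_b,i)\le r_b\}$. A set $S$ \emph{hits} $b$ if
it meets $\F_b$, and \emph{misses} $b$ otherwise. It \emph{covers} $b$ if $c(j_b,S)\le3r_b$.
Fix a total order $<$ on the requests in which the radii are non-decreasing.

\begin{claim}\label{tri}
If $b'\le b$ and $\F_{b'}\cap\F_b\ne\emptyset$, then every facility in $\F_{b'}$ covers $b$.
\end{claim}
\begin{proof}
Its distance from $j_b$ is at most $r_b+2r_{b'}$.
\end{proof}

For each pair $(h,j)$, let $r_1<\dots<r_m$ be the distances from $j$ to facilities, and write
$g=g_{h,j}$. We create the following requests of color $h$ at $j$:
\begin{itemize}[nosep]
\item one of radius $-1$ and weight $g(r_1)/B_h$, which is never hit or covered;
\item one of radius $r_s$ and weight $(g(r_{s+1})-g(r_s))/B_h$, for each $s<m$;
\item one of radius $r_m$ and weight $2$.
\end{itemize}
When $B_h=0$, read $0/0$ as $0$ and $x/0$ as $2$ for $x>0$. By telescoping, \eqref{given}
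implies that $O$ misses weight at most $1$ in each color. Conversely, suppose $S$ leaves
weight at most $1+\e<2$ uncovered in each color. Then each pair $(h,j)$ has a smallest covered
radius $r_s$, and $g(c(j,S)/3)\le g(r_s)$. Telescoping again gives \eqref{wanted}.

Write $y(T)=\sum_{i\in T}y_i$. The indicator vector of $O$ is feasible for the following
program, which is an LP once the positive parts are given their own variables.
\begin{equation}\tag{P}\label{lp}
\min\ y(\F)\qquad\text{s.t.}\qquad
\sum_{b:\,h(b)=h}a_b\bigl(1-y(\F_b)\bigr)^+\le1\quad\forall h,\qquad 0\le y\le1 .
\end{equation}
So Theorem~\ref{extra} follows from the next lemma, which holds for any set of requests.

\begin{lemma}\label{round}
There is an integer $M=O\bigl(D\e^{-2}\log(2/\e)\bigr)$, with $M\ge D$, such that the
following holds. Given a feasible solution $y$ to \eqref{lp}, we can find in deterministic
polynomial time a set $S$ with $|S|\le y(\F)+M$ that leaves weight at most $1+\e$ uncovered in
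each color.
\end{lemma}

The linear dependence on $D$ is necessary. If each color has one isolated request of weight
$2$, then \eqref{lp} has value $D/2$, while $D$ centers are needed.

\subsection{Proof of Lemma~\ref{round}}
By splitting facilities into co-located copies, at most once per request, we choose sets
$F_b\subseteq\F_b$ with $y(F_b)=\min\{1,y(\F_b)\}$. These sets never change. Let $y^0$ be the
vector $y$ at this point. The algorithm starts with $S=\emptyset$. It \emph{opens} facilities
by adding them to $S$, and \emph{closes} facilities by setting their $y$-value to $0$. It
stops when $y=0$. We use the constants
\[
\gamma=\e/4,\qquad \beta=\gamma/1600,\qquad C=8/\beta^2 .
\]

\paragraph{The potential.}
A request is \emph{alive} if the current set $S$ does not cover it. Its \emph{deficit} is
$u_b=1-y(F_b)$. It is \emph{full} if it is alive and $u_b\le0.05$. Two requests $b,v$ are
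\emph{twins} if $y^0(F_b\cap F_v)\ge0.9$. Since $y\le y^0$, at all times
\begin{equation}\label{twin}
\begin{aligned}
y(F_b\setminus F_v)&\le0.1 &&\text{if $b,v$ are twins},\\
y(F_v\setminus F_b)&\ge0.05 &&\text{if $b,v$ are not twins and $v$ is full}.
\end{aligned}
\end{equation}
Define
\[
Z_b=\{i\in F_b:\ i\in F_v\text{ for some full $v>b$ that is not a twin of }b\},
\qquad z_b=y(Z_b)\in[0,1].
\]
Opening or closing facilities creates no new full request, so $z_b$ never increases. Let
\[
\psi(u,z)=u+\gamma(1+z)\min\Bigl\{u,\ \frac{1-u}{19}\Bigr\},\qquad \psi_b=\psi(u_b,z_b).
\]
The two terms of the minimum are equal at $u=0.05$. On $[0,1]^2$, the function $\psi$ is
non-decreasing in both arguments and concave in $u$. Moreover $u\le\psi(u,z)\le(1+2\gamma)u$
and $\psi(1,z)=1$. The \emph{slack} of color $h$ and the potential are
\[
s_h=1+\e-\sum_{b\text{ alive},\ h(b)=h}a_b\psi_b,\qquad\qquad
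\Psi=|S|+y(\F)-C\sum_h\ln s_h .
\]
Initially $s_h\ge\e/2$, and always $s_h\le2$.

We will show that, while $y\ne0$, we can shrink the support of $y$ so that all slacks stay
positive and $\Psi$ does not increase. This proves the lemma. Indeed, at the end every alive
request has $\psi_b=1$, so the uncovered weight of each color is below $1+\e$. Comparing the
first and last values of $\Psi$ gives $|S|\le y^0(\F)+CD\ln(4/\e)$.

\paragraph{Neighborhoods and groups.}
Fix the current state, and consider only facilities in the support of $y$. Add a dummy
facility $\bot\notin\F$ with $y_\bot=1$. Opening $\bot$ has no effect. Let
\[
\Omega=\{(e,\theta):\ e\in\F\cup\{\bot\},\ 0<\theta\le y_e\},
\]
with Lebesgue measure on each interval. We ignore null sets. A point $(e,\theta)$ covers a
request if $e$ does.

The \emph{list} of a facility $i$ is obtained by taking the alive requests $b$ with $i\in F_b$
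in order, and dropping every non-full request that comes after a full one. Let $\rho_i(e)$ be
the first request $b$ in this list with $e\in F_b$, if there is one. Sort the points
$(e,\theta)$ for which $\rho_i(e)$ exists lexicographically by $(\rho_i(e),e,\theta)$, using
one fixed order on facilities. Append the points of $\bot$ in order of $\theta$. The
\emph{neighborhood} $N_i$ is the initial segment of measure $1$.

\begin{claim}\label{bad}
If $b$ is alive and $i\in F_b$, then the points of $N_i$ that do not cover $b$ have measure at
most $u_b$.
\end{claim}
\begin{proof}
The list of $i$ contains a request $b'\le b$ with $u_{b'}\le u_b$: either $b$ itself, or a full
request that caused $b$ to be dropped. The points with $\rho_i(e)\le b'$ come first in the
order for $i$, and they have measure at least $1-u_{b'}$. They all cover $b$ by
Claim~\ref{tri}.
\end{proof}

Two facilities belong to the same \emph{group} if their lists have the same first full
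request. A facility whose list has no full request forms a group by itself. Every group $Q$
has $y(Q)\le1$. For $\omega\in\Omega$ put
\[
K(\omega,Q)=\{i\in Q:\ \omega\in N_i\}.
\]
Each neighborhood has measure $1$, so
\begin{equation}\label{mass}
\int_\Omega\sum_Q y\bigl(K(\omega,Q)\bigr)\,d\omega=y(\F).
\end{equation}

\paragraph{Gains and losses.}
A step will open the facility $e$ of some point $\omega=(e,\theta)$, and close some of the
sets $K(\omega,Q)$. Let $b$ be alive. If $e$ covers $b$, put $\gain_b(\omega)=\psi_b$ and
$\Delta_b(\omega,Q)=\loss_b(\omega,Q)=0$. Otherwise, let $z_b^e\le z_b$ be the value of $z_b$
after $e$ is opened and before anything is closed, and put
\begin{gather*}
\gain_b(\omega)=\psi(u_b,z_b)-\psi(u_b,z_b^e),\qquad
\Delta_b(\omega,Q)=y\bigl(K(\omega,Q)\cap F_b\bigr),\\
\loss_b(\omega,Q)=\psi\bigl(u_b+\Delta_b(\omega,Q),z_b^e\bigr)-\psi(u_b,z_b^e).
\end{gather*}
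These quantities are nonnegative. Regard $\psi_b$ as $0$ once $b$ is covered. Since $\psi$ is
concave in $u$ and monotone in $z$, the step changes $\psi_b$ by at most
$-\gain_b(\omega)+\sum_Q\loss_b(\omega,Q)$, where the sum is over the closed sets.

\begin{lemma}\label{drift}
For an alive request $b$, let $G=\int\gain_b(\omega)\,d\omega$ and
$L=\int\sum_Q\loss_b(\omega,Q)\,d\omega$. Then $(1+\beta)L\le(1-\beta)G$.
\end{lemma}
\begin{proof}
It suffices to show that $G\ge(1+\gamma/400)L=(1+4\beta)L$. Write $u=u_b$, $z=z_b$ and
$\Delta=\Delta_b$. Every facility of $F_b$ covers $b$. Together with Claim~\ref{bad}, this
gives
\begin{equation}\label{base}
\int_{e\in F_b}\gain_b(\omega)\,d\omega=(1-u)\psi_b,\qquad\qquad
\int\sum_Q\Delta(\omega,Q)\,d\omega\le(1-u)u .
\end{equation}
If $u=0$, then $L=0$. If $u>0.05$, then $\loss_b\le(1-\gamma/19)\Delta$ and $\psi_b\ge u$, so
$L\le(1-\gamma/19)G$, which is enough.

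Assume therefore that $0<u\le0.05$, and put $\sigma=1+\gamma(1+z)\le2$. Then
$\psi_b=\sigma u$ and
\begin{equation}\label{lossbd}
\loss_b\le\Delta+\gamma(1+z)\min\{\Delta,0.05\}\le\sigma\Delta .
\end{equation}
By \eqref{base}, $L\le\sigma(1-u)u\le G$, and in particular $L\le2u$. It remains to improve
one of these two inequalities by $\gamma u/200$. There are three cases.

\medskip\noindent
\emph{Case 1: some full $v<b$ is not a twin of $b$ and has $F_v\cap F_b\neq\emptyset$.}
The facilities of $F_v\setminus F_b$ also cover $b$. By \eqref{twin}, they add at least
$0.05\,\sigma u$ to $G$.

\medskip\noindent
\emph{Case 2: $z\ge0.1$.}
For $i\in Z_b$, let $v_i$ be the first request that witnesses $i\in Z_b$. A facility
$e\in F_{v_i}$ covers all the witnesses for $i$, by Claim~\ref{tri}, so opening $e$ removes
$i$ from $Z_b$. Hence, whether or not $e$ covers $b$,
\[
\gain_b(e,\theta)\ge\gamma u\cdot y\bigl(\{i\in Z_b:e\in F_{v_i}\}\bigr).
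\]
The points with $e\notin F_b$ therefore add at least
$\gamma u\sum_{i\in Z_b}y_i\,y(F_{v_i}\setminus F_b)\ge\gamma u\cdot0.1\cdot0.05$ to $G$.

\medskip\noindent
\emph{Case 3: neither of the above holds.}
We show that more than half of the mass of $F_b$ can be lost only through a small set of
points. The cap $0.05$ in \eqref{lossbd} then gives a saving.

Let $b^*\le b$ be the first full request with $F_{b^*}\cap F_b\ne\emptyset$. It is $b$ or a
twin of $b$, so $y(F_b\setminus F_{b^*})\le0.1$. All facilities of $F_b\cap F_{b^*}$ have
$b^*$ as their first full request, so they lie in one group $Q^*$.

For a facility $e\notin F_b$, let $\tau(e)$ be the first full twin $v>b$ of $b$ with
$e\in F_v$, if there is one. Sort the points for which $\tau(e)$ exists by
$(\tau(e),e,\theta)$. Let $E$ be the initial segment of measure $2u$, or all of these points
if their measure is smaller. A point $(e,\theta)\in E$ is \emph{visible} to $i\in F_b$ if
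$i\in F_{\tau(e)}$. By \eqref{twin}, each point of $E$ is invisible to a mass of at most $0.1$
in $F_b$. By Markov's inequality, the facilities of $F_b$ to which a measure greater than $u$
is invisible have mass at most $0.2$. Remove them and $Z_b$ from $F_b\cap F_{b^*}$, and call
the remaining set $X$. Then $X\subseteq Q^*$ and
\[
y(X)\ge0.95-0.1-0.2-0.1=0.55 .
\]

Let $E'=E\cup\{(\bot,\theta):\theta\le u\}$, a set of measure at most $3u$. We claim that if
$i\in X$ and $\omega=(e,\theta)\in N_i$ does not cover $b$, then $\omega\in E'$. Since $b$ is
full, it is in the list of $i$. The points of $F_b$, which have measure $1-u$, thus precede
$\omega$ in the order for $i$. This settles the case $e=\bot$.

If $e\ne\bot$, then $e\notin F_b$ and $\rho_i(e)>b$. The request $\rho_i(e)$ is full, as it
follows $b$ in the list, and it is a twin of $b$, as $i\notin Z_b$. So $\tau(e)$ exists and
$\tau(e)\le\rho_i(e)$. Suppose that $\omega\notin E$. Then $E$ has measure $2u$, of which at
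least $u$ is visible to $i$. Each visible point $(e',\theta')$ satisfies, lexicographically,
\[
(\rho_i(e'),e',\theta')\le(\tau(e'),e',\theta')<(\tau(e),e,\theta)\le(\rho_i(e),e,\theta).
\]
So a measure of at least $(1-u)+u=1$ precedes $\omega$ in the order for $i$. This contradicts
$\omega\in N_i$, and proves the claim.

Now consider $\int\sum_Q\min\{\Delta,0.05\}\,d\omega$. The pairs $(\omega,Q^*)$ with
$\omega\in E'$ contribute at most $0.15u$. For every other pair, $\Delta$ counts only
facilities of $F_b\setminus X$. By Claim~\ref{bad}, these pairs contribute at most
$(1-u-0.55)u$. Substituting in \eqref{lossbd} and using \eqref{base},
\[
L\le(1-u)u+\gamma(1+z)(1-u-0.4)u\le\sigma(1-u)u-0.4\gamma u. \qedhere
\]
\end{proof}

\paragraph{Choosing a step.}
Define the normalized totals
\[
\Gamma(\omega)=\sum_{b\text{ alive}}\frac{a_b\,\gain_b(\omega)}{s_{h(b)}},\qquad\qquad
\Lambda(\omega,Q)=\sum_{b\text{ alive}}\frac{a_b\,\loss_b(\omega,Q)}{s_{h(b)}} .
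\]
The \emph{profit} of the set $K(\omega,Q)$ is
\[
\pi(\omega,Q)=y\bigl(K(\omega,Q)\bigr)-C(1+\beta)\Lambda(\omega,Q).
\]
Since groups have mass at most $1$, a set of nonnegative profit has
$\Lambda(\omega,Q)\le1/C\le\beta/8$.

The algorithm applies the first of the following rules that is available. Whenever it opens a
facility $e$, it also closes $e$. This affects no alive request, so every rule shrinks the
support of $y$.

\begin{enumerate}[label=R\arabic*., itemsep=0.3ex]
\item \textbf{A large gain.} If $\Gamma(e,\theta)\ge\beta$ for some point, open $e$.
\item \textbf{Closing only.} If some nonempty $K(\omega,Q)$ with $\omega=(\bot,\theta)$ has
nonnegative profit, close it.
\item \textbf{Opening and closing.} Choose $\omega=(e,\theta)$ with $e\in\F$ such that
\begin{equation}\label{choice}
1-C(1-\beta)\Gamma(\omega)-\sum_Q\pi(\omega,Q)\le0 .
\end{equation}
Open $e$. Close the sets $K(\omega,Q)$ of nonnegative profit one at a time, until none is left
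or their total $\Lambda$-value is at least $\beta/4$.
\end{enumerate}

\begin{claim}
If $y\ne0$ and R2 is unavailable, then some point with $e\in\F$ satisfies \eqref{choice}.
\end{claim}
\begin{proof}
By \eqref{mass} and Lemma~\ref{drift},
\[
\int_\Omega\Bigl(C(1-\beta)\Gamma(\omega)+\sum_Q\pi(\omega,Q)\Bigr)d\omega\ \ge\ y(\F).
\]
On the points of $\bot$ the integrand is nonpositive, because $\Gamma=0$ there and R2 is
unavailable. The remaining points have measure $y(\F)>0$.
\end{proof}

\begin{claim}
Each step keeps all slacks positive and does not increase $\Psi$.
\end{claim}
\begin{proof}
Let $\Gamma$ and $\Lambda$ be the total normalized gain and loss of the step, and let
$\Gamma_h$ and $\Lambda_h$ be the parts due to color $h$. The slack $s_h$ is multiplied by at
least $1+\Gamma_h-\Lambda_h$.

In R1 we have $\Lambda=0$ and $\prod_h(1+\Gamma_h)\ge1+\beta$. So $\Psi$ changes by at most
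$1-C\ln(1+\beta)\le0$.

In R2 and R3 we have $\Gamma<\beta$ and $\Lambda\le\beta/2$, so the slacks stay positive. Use
$\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with
$(\Gamma_h-\Lambda_h)^2\le\beta\Gamma_h+\frac\beta2\Lambda_h$. If the closed sets have total
mass $m$, and $t\in\{0,1\}$ facilities are opened, then $\Psi$ changes by at most
\[
t-m+C\bigl(1+\tfrac\beta2\bigr)\Lambda-C(1-\beta)\Gamma .
\]
The closed sets have nonnegative profit, so $m\ge C(1+\beta)\Lambda$. This settles R2, where
$t=0$. If R3 closes all sets of nonnegative profit, the expression is nonpositive by
\eqref{choice}. Otherwise $\Lambda\ge\beta/4$, and it is at most
$1-C\cdot\frac\beta2\cdot\frac\beta4=0$.
\end{proof}

Each $N_i$ meets the interval of a facility in an initial segment. So all the quantities above
are constant on each of polynomially many subintervals of $\Omega$, and a step can be found by
enumeration. Coordinates of $y$ are only ever set to zero, so the number of steps and the
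sizes of all numbers are polynomial. This completes the proof of Lemma~\ref{round} and of
Theorem~\ref{extra}. \qed

\section{The general case: all ranks and all norms}\label{gen}
Assume $\e\le1/10$. We prove the theorems with $O(\e)$ in place of $\e$, where the hidden
constant may depend on $p$. Rescaling $\e$ then gives the stated forms.

\subsection{Matching a given cost profile}
Put $i_1=1$ and $i_{t+1}=\min\{n,\lceil(1+\e)i_t\rceil\}$, stopping at $i_T=n$. Then
$T=O(1+\e^{-1}\log n)$. For $i\in[n]$, let $t(i)$ be the least $t$ with $i_t\ge i$. We have
\[
i\le i_{t(i)}\le(1+\e)i .
\]
Let $\lambda=(1+\e)^2$. For a vector $x$, define its \emph{shift} $x'$ by
$x'_i=x^\dn_{\lfloor\lambda i\rfloor}$ for $i\in[n]$.

\begin{lemma}\label{profile}
Suppose we are given $r_1,\dots,r_T$ such that some $O$ with $|O|\le k$ has
$\vec c(O)^\dn_{i_t}\le r_t$ for all $t$. Then we can find $S$ with
$\vec c(S)'_i\le3r_{t(i)}$ for all $i$. This takes randomized polynomial time with
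$|S|\le k+\min\{\e k,O_\e(\log n)\}$, and randomized time $N^{O_\e(\log^2n)}$ with
$|S|\le k$.
\end{lemma}
\begin{proof}
It suffices to achieve
\begin{equation}\label{count}
\bigl|\{j:\ c(j,S)>3r_t\}\bigr|\le(1+\e)(i_t-1)\qquad\forall t\in[T].
\end{equation}
Indeed, for $t=t(i)$ the right-hand side is at most $\lambda i-1$, so fewer than
$\lfloor\lambda i\rfloor$ clients are farther than $3r_{t(i)}$ from $S$.

Condition \eqref{count} is \eqref{wanted} for $D=T$, $g_{t,j}(d)=\mathbf 1[d>r_t]$ and
$B_t=i_t-1$, and $O$ satisfies \eqref{given}. Theorem~\ref{exact} therefore gives the
quasi-polynomial algorithm. Theorem~\ref{extra} gives a polynomial algorithm with $k+M$
centers, where $M=O_\e(\log n)$. If $M\le\e k$, we are done.

Suppose that $k<M/\e$. We then achieve \eqref{count} with at most $k$ centers. Start with
$S=\emptyset$, and consider the indices $t$ in non-decreasing order of $r_t$. While
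\eqref{count} fails for $t$, sample a uniformly random client $j$ with $c(j,S)>3r_t$, and open
any facility within distance $r_t$ of $j$. Abort if there is no such facility, or if more than
$k$ samples are needed.

Call a sample \emph{good} if $c(j,O)\le r_t$. More than $(1+\e)(i_t-1)$ clients are available
and at most $i_t-1$ of them are not good. So each sample is good with conditional probability
at least $\e/2$. By Claim~\ref{tri}, the balls of the sampled requests $(j,r_t)$ are pairwise
disjoint. The ball of a good sample contains a facility of $O$, so there cannot be $k+1$ good
samples. It follows that after at most $k$ samples, if all are good, no constraint is
violated. A run thus succeeds with probability at least $(\e/2)^k=n^{-O_\e(1)}$, and
polynomially many runs suffice.
\end{proof}

\paragraph{Proof of Theorem~\ref{ranks}.}
Apply Lemma~\ref{profile} with $r_t=v_{i_t}$, and note that $r_{t(i)}\le v_i$. \qed

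\subsection{Enumerating cost profiles}
We first bound the effect of the shift on the objective.

\begin{claim}\label{shift}
Let $x\ge0$. If $w$ is $p$-regular, then $\cost(w;x)\le(2\lambda-1)^p\cost(w;x')$. If $f$ is a
monotone symmetric norm, then $f(x)\le(2\lambda-1)f(x')$.
\end{claim}
\begin{proof}
Let $W(m)=w_1+\dots+w_m$. For $m\ge1$ we have
\[
W(m+1)\le(1+p/m)W(m)\le(1+1/m)^pW(m),
\]
so $W(m)/m^p$ is non-increasing. For $r\ge0$, let $m(r)$ and $m'(r)$ count the entries of $x$
and $x'$ that exceed $r$. Then
\[
m'(r)\le m(r)\le\lfloor\lambda(m'(r)+1)\rfloor-1\le(2\lambda-1)\,m'(r),
\]
where the last step uses $\lambda<2$ when $m'(r)=0$. Hence
$W(m(r))\le(2\lambda-1)^pW(m'(r))$. The first statement follows from
$\cost(w;x)=\int_0^\infty W(m(r))\,dr$.

Taking $p=1$ gives $\Top_\ell(x)\le(2\lambda-1)\Top_\ell(x')$ for all $\ell$. The second
statement follows from the majorization principle: if two nonnegative vectors satisfy
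$\Top_\ell(x)\le\Top_\ell(v)$ for all $\ell$, then $f(x)\le f(v)$ for every monotone symmetric
norm $f$~\cite{Fan}.
\end{proof}

\begin{claim}\label{enum}
We can compute a polynomial-size list of vectors $(r_1,\dots,r_T)$ with the following
property. For every nonempty $O$, writing $o=\vec c(O)^\dn$, some vector in the list satisfies
\[
o_{i_t}\le r_t\le(1+\e)\,o_{i_t}+\e\,o_1/n\qquad\forall t\in[T].
\]
\end{claim}
\begin{proof}
Guess $o_1$ among the client--facility distances. If it is zero, take $r=0$. Otherwise, round
each $o_{i_t}$ up to the grid $\{(1+\e)^s\e o_1/n:s=0,1,\dots\}$. Only
$H=O(\e^{-1}\log(n/\e))$ grid values can occur, and there are at most $2^{T+H}$ non-increasing
sequences of length $T$ with these values.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}.}
Let $o$ be the sorted cost vector of an optimal solution. We run Lemma~\ref{profile} on a
polynomial-size list of profiles, and return the best output that respects the bound on $|S|$.

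If $f$ is a norm, we use the list of Claim~\ref{enum}. By symmetry, the triangle inequality
and monotonicity, $f(\frac{o_1}n\mathbf 1)\le f(o_1,0,\dots,0)\le\opt$. For the right profile
we therefore get $f(\vec c(S)')\le3(1+2\e)\opt$.

If $f=\cost(w;\cdot)$, put $W_t=\sum_{i:\,t(i)=t}w_i$ and $V=\sum_tW_to_{i_t}\le\opt$. When
$W_t=0$, let $r_t$ be the largest distance in the instance. If $V=0$, set the other radii to
zero. Otherwise, guess $V'\in[V,2V]$. There are polynomially many choices for the largest term
of $V$, and that term is at least $V/T$, so polynomially many guesses suffice. Then guess each
term $W_to_{i_t}$ with $W_t>0$, rounded up to a multiple of $\e V'/T$, and define $r_t$ so
that $W_tr_t$ is this rounded value. The integer multipliers sum to at most $T/\e+T$, so there
are at most $2^{T/\e+2T}$ possibilities. For the right one,
\[
\cost(w;\vec c(S)')\le3\sum_tW_tr_t\le3(1+2\e)\opt .
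\]
In both cases Claim~\ref{shift} gives $f(\vec c(S))\le(3+O(\e))\opt$. \qed

\paragraph{Proof of Theorem~\ref{budget}.}
We replace each budget by one proxy-cost constraint, as in~\cite{CS19}. Fix $h$ and write
$w=w^h$. Let $o$ be the sorted cost vector of the promised solution on $\D_h$. Define the
ranks $i_t$ for the client set $\D_h$, and guess $r_1,\dots,r_T$ for $o$ by Claim~\ref{enum}.
Put $d_\ell=w_\ell-w_{\ell+1}\ge0$, with $w_{|\D_h|+1}=0$, and define
\[
A_h=\sum_\ell d_\ell\,i_{t(\ell)}\,r_{t(\ell)},\qquad\qquad
g_h(x)=\sum_\ell d_\ell\,(x-r_{t(\ell)})^+ .
\]
For $r\ge0$ we have $\Top_\ell(x)\le\ell r+\sum_j(x_j-r)^+$, with equality at $r=x^\dn_\ell$.
Since $\cost(w;x)=\sum_\ell d_\ell\Top_\ell(x)$, every vector $x\ge0$ satisfies
\[
\cost(w;x)\le A_h+\sum_jg_h(x_j).
\]
For the promised solution,
\[
i_tr_t+\sum_j(o_j-r_t)^+\le\Top_{i_t}(o)+i_t(r_t-o_{i_t})\le(1+2\e)\Top_{i_t}(o),
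\]
and $\Top_{i_{t(\ell)}}(o)\le(1+\e)\Top_\ell(o)$. Hence $A_h+\sum_jg_h(o_j)\le(1+4\e)B_h$.

Apply Theorem~\ref{exact} with $g_{h,j}=g_h$ for $j\in\D_h$, with $g_{h,j}=0$ for the other
clients, and with right-hand sides $(1+4\e)B_h-A_h$. For the resulting $S$, the vector
$\vec c(S)/3$ has ordered cost at most $(1+\e)(1+4\e)B_h$ on $\D_h$. Since $D$ is fixed, the
number of guesses and the running time are polynomial. \qed

\appendix
\section{Proof of Theorem~\ref{exact}}\label{app}
We use the requests of Section~\ref{few}, so $O$ misses weight at most $1$ in each color. We
will find at most $k$ centers that leave weight at most $(1+\e)^2$ uncovered in each color.
Using $\e/3$ in place of $\e$ then proves the theorem.

Let $M$ be as in Lemma~\ref{round}, and put $\delta=\e/(2M)$. Unless a color is named, the
weight of a set of requests is summed over all colors.

\paragraph{Reducing the promised solution.}
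The following process is part of the analysis only. It modifies $O$ and a set $A$, which is
initially empty. Let $R$ denote the set of requests that $A$ does not cover. For $o\in O$, let
$\core(o)$ consist of the requests $b\in R$ hit by $o$ such that the requests of $R$ that
precede $b$ and are hit by $o$ have weight at most $\delta$. There are two operations.
\begin{enumerate}[label=(\roman*), itemsep=0.3ex]
\item If some $o\in O$ hits weight at most $\delta$ in $R$, delete $o$ from $O$.
\item Suppose $o\ne o'$ are in $O$, and some facility $e$ hits both a request
$b\in\core(o)$ and a request $b'\in\core(o')$. Add $e$ to $A$, and delete $o$ and $o'$ from
$O$.
\end{enumerate}
In (ii), Claim~\ref{tri} shows that $e$ covers all requests from $b$ onward that $o$ hits, and
likewise for $o'$. So each operation increases the weight that $O$ misses in $R$ by at most
$2\delta$. It also decreases $|A|+|O|$ by at least $1$.

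Stop after $M$ operations, or earlier if neither applies. Then $|A|\le M$, and $O$ misses
weight at most $1+\e$ in each color of $R$. The algorithm enumerates $A$, and so it knows $R$.

If $M$ operations took place, then $|A|+|O|\le k-M$. Solve \eqref{lp} for the requests in $R$,
with their weights divided by $1+\e$, and apply Lemma~\ref{round}. Together with $A$, this
gives at most $k$ centers with the required coverage. So assume from now on that neither
operation applies. In particular, every core has weight greater than $\delta$.

\paragraph{Recovering a rigid solution.}
\begin{enumerate}[label=A\arabic*., itemsep=0.3ex]
\item \textbf{Choosing anchors.} Set $R'=R$, and repeat the following while some facility hits
weight greater than $\delta$ in $R'$. Let $b$ be the first request of $R'$ such that, for some
facility $i$, the set $J=\{b'\in R':b'\le b,\ i\in\F_{b'}\}$ has weight greater than $\delta$.
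Fix such a set $J$, and do one of two things.
\begin{itemize}[nosep]
\item \emph{Discard} $J$, removing it from $R'$.
\item Choose an \emph{anchor} $q\in J$, and remove from $R'$ every request whose ball meets
$\F_q$. Let $P_q$ be the set of removed requests that precede $q$.
\end{itemize}
\item \textbf{Opening facilities.} Open $A$, and one facility in $\F_q$ for each anchor $q$,
chosen as described below.
\end{enumerate}
A run of A1 is \emph{correct} if $O$ hits every anchor and hits no discarded request.

\begin{claim}
With probability at least $1/2$, we can produce a list of $N^{O(D/\delta)}$ runs that contains
a correct one.
\end{claim}
\begin{proof}
Each round removes all of $J$, so the sets $J$ are disjoint. Let $\mu_J$ be the weight in $J$
that $O$ misses. Then $\sum_J\mu_J\le2D$. Hence there are at most $4D/\delta$ rounds in which
$\mu_J$ is at least half the weight of $J$. We guess the indices of these rounds, and a correct
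action for each, uniformly at random among $N^{O(D/\delta)}$ possibilities.

In every other round we choose $q\in J$ with probability proportional to its weight. This
choice is correct with probability at least $\exp(-2\mu_J/\delta)$, because $1-x\ge e^{-2x}$
on $[0,1/2]$. If the exceptional rounds are always answered correctly, all the random choices
are correct with probability at least $\exp(-4D/\delta)$. The independent guess agrees with
those answers with probability $N^{-O(D/\delta)}$. Repetition gives the claim.
\end{proof}

\begin{claim}\label{anchors}
In a correct run, there is a bijection $q\mapsto o(q)$ from the anchors to $O$ with
$o(q)\in\F_q$. Moreover, every request of $P_q$ that is hit by $O$ is hit by $o(q)$.
\end{claim}
\begin{proof}
Call $o\in O$ \emph{free} if it hits no anchor chosen so far. A facility of $O$ that is not
free hits nothing in $R'$. We maintain the invariant that $\core(o)\subseteq R'$ for every free
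$o$. Discarding preserves it, since the run is correct.

Consider a round that selects the request $b$ and the anchor $q$. The core of a free $o$ lies
in $R'$ and has weight greater than $\delta$, so its last request is at least $b$.
Consequently, if a request of $R'$ is at most $b$ and is hit by some $o\in O$, then it belongs
to $\core(o)$.

Let $o(q)\in O$ hit $q$. It is free, and $q\in\core(o(q))$. Since (ii) does not apply, $\F_q$
is disjoint from the balls of all requests in the cores of the other facilities of $O$. Thus
no other facility of $O$ hits $q$ or a request of $P_q$, and the invariant is preserved. When
A1 stops, the invariant implies that no facility is free.
\end{proof}

It remains to describe A2 for a correct run. Let $R_0$ be the set of requests removed by some
anchor $q$ but not placed in $P_q$. By Claim~\ref{tri}, any choice in A2 covers $R_0$. By
Claim~\ref{anchors}, every other request of $R$ that $O$ hits lies in some $P_q$ and is hit by
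$o(q)$.

Let $U_h$ be the weight of color $h$ in $R\setminus R_0$. For $i\in\F_q$, let $a_h(q,i)$ be the
weight of color $h$ that $i$ hits in $P_q$. The minimality of $b$ in A1 gives
$a_h(q,i)\le\delta$. The choice $i=o(q)$ shows that the system
\[
x\ge0,\qquad\sum_{i\in\F_q}x_{qi}=1\quad\forall q,\qquad
U_h-\sum_{q}\sum_{i\in\F_q}a_h(q,i)\,x_{qi}\le1+\e\quad\forall h
\]
is feasible. In a basic solution, at most $D$ anchors have more than one positive variable.
For each anchor $q$, open any facility $i$ with $x_{qi}>0$. The sets $P_q$ are disjoint, so the
uncovered weight of each color is at most
\[
1+\e+D\delta\le(1+\e)^2 .
\]
We have opened at most $|A|+|O|\le k$ centers. The total running time is
$N^{O(M+D/\delta)}=N^{O_\e(D^2)}$. \qed

\end{document}
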